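# Difference Before Ratio: A Large-Deviation Perspective on Direct Preference Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

When chosen and rejected responses come from two teacher models, the population optimum of Direct Preference Optimization (DPO) reweights the reference policy by a power of the teachers' likelihood ratio. This does not tell us what training on a finite dataset does. We determine the training trajectory in the limit of long responses, with length $L$ and $n=e^{\alpha L+o(L)}$ pairs. First, we prove that gradient flow converges to an explicit differential equation. The result covers every smooth network when the student and teachers have a finite context window, without linearizing the network. Second, we show that learning the likelihood ratio has a sharp threshold at $\alpha=D$, the per-token Rényi divergence of order $1/2$ between the teachers. Finally, we derive the phase diagram of an energy-based student. With subexponential data it learns the *difference* of the teachers' token statistics instead of their ratio. The learned direction approaches the ratio as $\alpha\uparrow D$. Above the threshold, training stalls at a strict fraction of the correct reward and then jumps to it. As a consequence, sharper preference data can produce a smaller policy update, reversing the prediction of the population theory.

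## 1 Introduction

DPO (Rafailov et al., 2023) is a standard method for tuning a language model on pairs of responses. One way to build the pairs is to sample the chosen response from a teacher $\pi_w$ and the rejected response from a teacher $\pi_\ell$. This recipe is competitive at scale (Geng et al., 2025). For such data, Won et al. (2025) and Pan et al. (2025) showed that the population loss is minimized by

$$
\pi^*(y)\propto\pi_{\rm ref}(y)\left(\frac{\pi_w(y)}{\pi_\ell(y)}\right)^{1/\beta}. \tag{1}
$$

Won et al. call the normalized ratio of two policies their *Differential Information Distribution* (DID). They use the power law (1) to explain likelihood changes, policy exploration and dataset design.

These explanations concern a minimizer computed from infinite data. However, teachers that differ slightly at each token are easy to distinguish over a long response, so many policies far from $\pi^*$ have almost no loss. Three questions remain: which path training follows, how much data (1) requires, and what is learned with less. We answer them by identifying the rare pairs that carry the gradient.

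In Section 3, we derive the limiting trajectory (Theorem 3.2). DPO follows the difference between two *tilted* teachers, which the current reward pulls toward each other. The size of the dataset limits how far they can be tilted.

In Section 4, we locate the sample threshold for (1) at $n=e^{DL+o(L)}$. Above it, minimizing the DPO loss recovers $\pi^*$ (Theorem 4.1). Below it, no algorithm can do so without further assumptions on the teachers (Theorem 4.2).

In Section 5, we describe the learned policy. Let $\delta$ be the difference of the teachers' token statistics and $h$ their log-ratio. For an energy-based student trained until time $e^{\gamma L}$, Theorem 5.2 gives the following picture.

| Data | Time | Learned reward |
|---|---|---|
| $\alpha=0$ | any $\gamma>0$ | a multiple of $\delta$ |
| $0<\alpha<D$ | $\gamma\to\infty$ | diverges in an explicit direction, which approaches $h$ as $\alpha\uparrow D$ |
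| $\alpha>D$ | $\gamma\uparrow D$ | $\zeta h$, with $\frac12\le\zeta<1$ |
| $\alpha>D$ | $\gamma>D$ | $h$ |

Thus the DID power law is one phase of DPO training. Polynomially large datasets lie in a different phase, which is also exactly solvable.

## 2 Preliminaries

Responses belong to $\mathcal Y=\mathcal A^L$, where $\mathcal A$ is a finite vocabulary. The dataset consists of $n$ i.i.d. pairs $(y_w,y_\ell)$, with $\frac1L\log n\to\alpha\in[0,\infty)$. Unless stated otherwise, limits are taken as $L\to\infty$, in probability. Norms are Euclidean.

**DPO objective.** Fix $\beta>0$ and a student $\pi_\theta$, with $\theta\in\mathbb R^d$ and $\pi_{\theta_0}=\pi_{\rm ref}$. Its reward and per-token margin are

$$
r_\theta=\beta\log\frac{\pi_\theta}{\pi_{\rm ref}},\qquad m_\theta=\frac{r_\theta(y_w)-r_\theta(y_\ell)}{L}.
$$

Let $\sigma$ be the sigmoid and $\varphi(z)=\log(1+e^{-z})$. Training is gradient flow, started at $\theta_0$, on

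$$
R(\theta)=\frac1n\sum_{i=1}^n\varphi(Lm_{\theta,i}).
$$

Its negative gradient is $L\,W(\theta)\,G(\theta)$, where

$$
W(\theta)=\frac1n\sum_i\sigma(-Lm_{\theta,i}),\qquad
G(\theta)=\frac{\sum_i\sigma(-Lm_{\theta,i})\nabla m_{\theta,i}}{\sum_i\sigma(-Lm_{\theta,i})}.
$$

We parametrize the training path by $d\theta_L/d\tau=G(\theta_L)$. We write $t_L(\tau)$ for the corresponding gradient-flow time.

**Window models.** A *window-$k$ policy* generates each token from a positive kernel $p$ that reads the previous $k$ tokens, starting from a fixed context. Let $N(y)$ count the $L$ successive $(k+1)$-grams of $y$, so that $\log\pi(y)=\langle\log p,N(y)\rangle$.

In the *window model*, $\pi_w,\pi_\ell,\pi_{\rm ref}$ are window-$k$ policies with $p_w\ne p_\ell$. As in Won et al., $y_w\sim\pi_w$ and $y_\ell\sim\pi_\ell$ are independent. For a table $u$ indexed by $\mathcal A^{k+1}$, put

$$
\pi_u(y)\propto\pi_{\rm ref}(y)\exp\big(\langle u,N(y)\rangle/\beta\big).
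$$

The student is $\pi_{u(\theta)}$, where $u(\cdot)$ is any $C^3$ map with $u(\theta_0)=0$. We denote its Jacobian by $J(\theta)$. There are two main examples.

- A smooth autoregressive network with window $k$ has $u(\theta)=\beta\log(p_\theta/p_{\rm ref})$.
- The *energy-based student* has $u(\theta)=\theta$.

With $h=\log p_w-\log p_\ell$, the target (1) is $\pi^*=\pi_h$.

**The overlap of the teachers.** Define

$$
\lambda(f)=\lim\frac1L\log\sum_y e^{\langle f,N(y)\rangle},\qquad
F(u)=-\lambda(\log p_w-u)-\lambda(\log p_\ell+u).
$$

Let $\mathcal N$ be the space of tables of the form $\text{const}+\omega(a_1,\dots,a_k)-\omega(a_0,\dots,a_{k-1})$. These change the total margin of a pair by only $O(1)$. Let $\bar h$ be the projection of $h$ onto $H=\mathcal N^\perp$.

The function $F$ is analytic, invariant under $\mathcal N$, and strictly concave on $H$, where its maximizer is $\bar h/2$ (Appendix C.1). Two quantities will be central:

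$$
\delta=\nabla F(0)=\mu_w-\mu_\ell,\qquad
D=\max F=-\lim\frac2L\log\sum_y\sqrt{\pi_w(y)\pi_\ell(y)}>0.
$$

Here $\mu_w,\mu_\ell$ are the teachers' stationary $(k+1)$-gram frequencies.

## 3 The training trajectory of DPO

In this section the two responses in a pair may be dependent, and the student need not be able to represent $\pi^*$.

### 3.1 Which pairs carry the gradient

**Definition 3.1 (Regular Model).** The student and the distribution of pairs are *regular* if the following hold.

1. On compact sets of parameters, $\nabla m_\theta$ and $\nabla^2m_\theta$ are bounded uniformly in $L$ and in the pair.
2. The limit $\Psi(\theta,s)=-\lim\frac1L\log\mathbb E\,e^{-sLm_\theta}$ exists and is $C^3$ on $\mathbb R^d\times\mathbb R$.
3. For each $\theta$, the function $\Psi(\theta,\cdot)$ is either linear or has an everywhere negative second derivative.

Every window model is regular, with $\Psi(\theta,s)=F(s\,u(\theta))$.

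Reweighting pairs by $e^{-sLm_\theta}$ emphasizes those with small margins. Define

$$
x(\theta,s)=\partial_s\Psi,\qquad C(\theta,s)=\Psi-s\,\partial_s\Psi,\qquad V(\theta,s)=\frac{\nabla_\theta\Psi}{s},
$$

with $V(\theta,0)=\nabla_\theta x(\theta,0)$. The reweighted pairs have margin $x$ and mean margin gradient $V$. They occur with probability about $e^{-LC}$, so the dataset contains them only if $C\le\alpha$.

Let $U=\{\theta:x(\theta,0)>0\}$ be the set where the mean margin is positive. For $\theta\in U\cup\{\theta_0\}$, put $s_0(\theta)=0$ and, when $\alpha>0$,

$$
s_\alpha(\theta)=\max\{s\in[0,1]:\ x(\theta,s)\ge0,\ \ C(\theta,s)\le\alpha\}. \tag{2}
$$

The three constraints describe three regimes. If $s_\alpha=1$, the exponential tail of the loss selects the pairs. If $x=0$, nearly tied pairs dominate. If $C=\alpha$, the dataset has run out of harder pairs. Finally, set

$$
V_\alpha(\theta)=V(\theta,s_\alpha(\theta)),\qquad
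\Phi_\alpha(\theta)=C(\theta,s_\alpha(\theta))+x(\theta,s_\alpha(\theta)).
$$

### 3.2 The limiting path

**Theorem 3.2 (Trajectory of DPO).** Consider a regular model with $V(\theta_0,0)\ne0$. The equation

$$
\frac{d\theta}{d\tau}=V_\alpha(\theta),\qquad\theta(0)=\theta_0, \tag{3}
$$

has a unique maximal solution on an interval $[0,\tau_{\max})$. It lies in $U$ for $\tau>0$, and $\tau_{\max}=\infty$ unless it is unbounded.

The DPO path $\theta_L$ converges to this solution uniformly on compact subintervals. Moreover, for every $0<\tau<\tau_{\max}$,

$$
-\frac1L\log R(\theta_L(\tau))\to\Phi_\alpha(\theta(\tau)),\qquad
\frac1L\log t_L(\tau)\to\Phi_\alpha(\theta(\tau)).
$$

(Proof in Appendix C.2) In the window model, (3) reads

$$
\frac{d\theta}{d\tau}=J(\theta)^\top\nabla F\big(s_\alpha(\theta)\,u(\theta)\big).
$$

The vector $\nabla F(su)$ is the difference between the $(k+1)$-gram frequencies of the tilted teachers $\pi_we^{-sr_\theta}$ and $\pi_\ell e^{sr_\theta}$. Without tilting, we obtain the following.

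**Corollary 3.3 (Difference Law).** In Theorem 3.2, take the window model with $n=e^{o(L)}$. The limiting path is gradient ascent on

$$
\lim\frac\beta L\Big(\mathbb E_{\pi_w}\log\pi_\theta-\mathbb E_{\pi_\ell}\log\pi_\theta\Big)=\langle u(\theta),\delta\rangle+\text{const}.
$$

The same path results if $\varphi$ is replaced, separately for each pair, by any smooth function with negative derivative.

(Proof in Appendix C.2) This includes the logistic loss with the reference term removed. **With subexponential data, neither the logistic loss nor the reference term in the reward affects the limiting path.**

*Remark 1.* The iteration $\theta\leftarrow\theta+\eta_LG(\theta)$ has the same limiting path whenever $\eta_L\to0$. Normalized gradient descent therefore traverses it without exponentially many steps.

*Remark 2.* Suppose the dataset is a union of finitely many regular datasets, such as prompt types, each of size $e^{\alpha L+o(L)}$. Fix $\theta$ at which all their mean margins are positive. Every limit point of $G(\theta)$ is then a convex combination of the fields $V_\alpha(\theta)$ of the types with the smallest $\Phi_\alpha(\theta)$. Both remarks are proved in Appendix C.2.

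## 4 The sample threshold for the DID power law

We now ask how many pairs are needed to recover $\pi^*$ in the window model. We write $R(u)$ for the empirical loss of $\pi_u$.

### 4.1 Above the threshold

**Theorem 4.1 (Recovery of the Power Law).** Let $\alpha>D$ and $\gamma>D$. There is $\varepsilon>0$ such that, with probability tending to one, every table $u$ with $R(u)\le R(h)+e^{-\gamma L}$ satisfies

$$
\max_y\left|\log\frac{\pi_u(y)}{\pi^*(y)}\right|\le e^{-\varepsilon L}.
$$

The energy-based student satisfies such a bound at gradient-flow time $e^{\gamma L}$.

(Proof in Appendix C.3) In particular, the bound applies to the empirical minimizers of any window student that can represent $\pi^*$.

### 4.2 Below the threshold

The DID framework constrains only the ratio of the teachers. The teachers themselves may vary with the prompt. With one pair per prompt, this freedom makes the threshold apply to every algorithm.

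**Theorem 4.2 (Non-Identifiability of the DID).** Let $\pi_w,\pi_\ell$ be distributions on a finite set, and let $r$ be any reward. There is a random pair of full-support teachers, always satisfying $\tilde\pi_w/\tilde\pi_\ell\propto e^r$, with the following property. Draw fresh teachers for each of $n$ prompts, and draw one response independently from each teacher. The law of this dataset is within total variation

$$
2n\,\mathbb E_{\pi_w\otimes\pi_\ell}\,e^{-(r(y_w)-r(y_\ell))/2}
$$

of $(\pi_w\otimes\pi_\ell)^{\otimes n}$. In the window model, this distance tends to zero for every $r=\langle u,N\rangle$ with $F(u/2)>\alpha$.

(Proof in Appendix C.4) When $\alpha<D$, these tables $u$ form a neighborhood of $h$. Choose one with $u-h\notin\mathcal N$. The two datasets are asymptotically indistinguishable, yet their targets satisfy $\mathrm{TV}(\pi_u,\pi_h)\to1$. No algorithm can recover the target in both cases. **Without further assumptions on the teachers, $D$ is the exact sample exponent for identifying their DID, and DPO attains it.**

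## 5 Training dynamics and the learned policy

### 5.1 The phase diagram

We first identify where a sufficiently expressive network can stop.

**Proposition 5.1 (Rest Points).** In the window model, let $\theta\in U$, and suppose the range of $J(\theta)$ projects onto $H$. Then $V_\alpha(\theta)=0$ if and only if $\alpha\ge D$ and $u(\theta)\in\zeta h+\mathcal N$ for some $\zeta\ge\frac12$.

For the energy-based student we can follow the path to its end. Define

$$
K_\alpha=\Big\{z:\ \sup_v\,[F(v)-\langle v,z\rangle]\le\alpha\Big\}.
$$

For $\alpha<D$, this closed convex set contains $\delta$ and excludes $0$. Let $z_\alpha$ be its point of least norm.

**Theorem 5.2 (Phase Diagram of DPO).** Let $u(\tau)$ be the limiting path of the energy-based student.

**(a)** Suppose $\alpha<D$. Then $\Phi_\alpha(u(\tau))$ increases strictly to infinity, and $u(\tau)/\tau\to z_\alpha$. Furthermore:

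- For $\alpha=0$, we have $u(\tau)=\tau\delta$.
- As $\alpha\uparrow D$, we have $z_\alpha/|z_\alpha|\to\bar h/|\bar h|$.
- If $\delta$ is not parallel to $\bar h$, then $z_\alpha$ is parallel to $\bar h$ for only finitely many $\alpha<D$.

**(b)** Suppose $\alpha>D$. There is $\zeta\in[\frac12,1)$, independent of $\alpha$, with $u(\tau)\to\zeta\bar h$. Let $\hat\pi$ be the trained policy at gradient-flow time $e^{\gamma L}$.

- For $0<\gamma<D$, its parameter converges to a point $u^\gamma$ of the path, and $\mathrm{TV}(\hat\pi,\pi^*)\to1$. As $\gamma\uparrow D$, we have $u^\gamma\to\zeta\bar h$.
- For $\gamma>D$, we have $\mathrm{TV}(\hat\pi,\pi^*)\to0$.

(Proofs in Appendix C.5) In part (b), the reward is discontinuous at $\gamma=D$. Training first finds the power law with the wrong exponent $\zeta/\beta$, and only then corrects it.

**Example.** Take $k=0$ and three tokens, with

$$
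p_w=(0.6,\ 0.1,\ 0.3),\qquad p_\ell=(0.3,\ 0.01,\ 0.69).
$$

The first token has the largest difference, and the second has the largest ratio. With subexponential data, the limiting path drives the probability of the first token to one. For $\alpha$ just below $D$, it drives the probability of the second token to one. Here $D\approx0.187$, so $e^{DL}$ exceeds $10^{40}$ at $L=500$. **The amount of data determines which behavior is learned.**

### 5.2 Policy exploration

Won et al. (2025, Theorem 4.2) prove that sharpening the preferences moves the population optimum farther from $\pi_{\rm ref}$. Under a finite budget, this monotonicity can reverse.

**Corollary 5.3 (Optimal Contrast).** Take $k=0$, $\mathcal A=\{\pm1\}$, $p_w(a)\propto e^{ca}$ and $p_\ell(a)\propto e^{-ca}$, with $c>0$. Fix $\alpha\ge\gamma>0$ and put $c_\gamma=\operatorname{arccosh}(e^{\gamma/2})$. At time $e^{\gamma L}$, the energy-based student has reward $\hat u\sum_jy_j+\text{const}$, where

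$$
\hat u\to
\begin{cases}
2c,&c<c_\gamma,\\
c-\operatorname{arccosh}\big(e^{-\gamma/2}\cosh c\big),&c>c_\gamma.
\end{cases}
$$

The second expression decreases strictly from $c_\gamma$ to $\gamma/2$.

(Proof in Appendix C.5) Lowering the sampling temperature increases $c$, and $\mathbb D_{\rm KL}[\pi_{\rm ref}\Vert\hat\pi]$ increases with $\hat u>0$. **In this family, the update is largest when the teachers' Rényi divergence is just below the logarithm of the training budget.** Beyond that point the reward is halved, and further sharpening reduces it.

The smallness of the update also has a finite-length form. It allows arbitrary prompts, teachers, context lengths and numbers of parameters.

**Theorem 5.4 (Small Loss with a Vanishing Update).** Let the student be autoregressive, with responses of at most $L$ tokens. Suppose there are $\rho>0$ and a unit vector $v$ such that every training pair satisfies

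$$
\big\langle v,\nabla\log\pi_{\theta_0}(y_w)-\nabla\log\pi_{\theta_0}(y_\ell)\big\rangle\ge2\rho L.
$$

Suppose all next-token log-probabilities have Hessians of operator norm at most $B$ when $|\theta-\theta_0|\le\rho/B$. Let $e^{-\beta\rho^2L/(2B)}\le\varepsilon<\log2$. Then gradient flow reaches loss $\varepsilon$. Up to that time, for every prompt,

$$
\mathbb D_{\rm KL}[\pi_{\rm ref}\Vert\pi_\theta]\le\frac{2B\log^2(1/\varepsilon)}{\beta^2\rho^2L}.
$$

(Proof in Appendix C.6) For an autoregressive student in Corollary 3.3, the hypotheses hold with fixed $\rho$ and $B$, with probability tending to one. Reaching any fixed loss then moves the policy by $O(1/L)$ nats, whereas (1) predicts $\Theta(L)$.

## 6 Conclusion

We determined the long-response trajectory of DPO and the amount of data needed for the DID power law. The trajectory follows a difference of tilted teachers, and the logarithm of the dataset size limits the tilt. The likelihood ratio emerges when the dataset is large enough for the two tilted teachers to meet. With less data, both the direction and the size of the update can differ from those of the population optimum.

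## 7 Reproducibility statement

This paper reports no experiments. All proofs appear in Appendix C, where the cited Perron–Frobenius and large-deviation results are stated.

## References

- R. Cai et al. Smaller models, better rejects: Preference distillation scaling. arXiv:2609.38987, 2026.
- Y. Chen, Y. He, M. I. Jordan, F. Yao. How sampling shapes LLM alignment: From one-shot optima to iterative dynamics. arXiv:2602.12180, 2026.
- A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
- B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Physical Review B* 24, 1981.
- M. Dyer, Z. Füredi, C. McDiarmid. Volumes spanned by random points in the hypercube. *Random Structures & Algorithms* 3, 1992.
- S. Geng et al. The delta learning hypothesis: Preference tuning on weak data can yield strong gains. arXiv:2507.06187, 2025.
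- Z. Ji, M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR, 2020.
- J. Kim, J. Yun, J. D. Lee, K.-S. Jun. Coverage improvement and fast convergence of on-policy preference learning. arXiv:2601.08421, 2026.
- H. Lee, C. Pabbaraju, A. Sevekari, A. Risteski. Pitfalls of Gaussians as a noise distribution in NCE. arXiv:2210.00189, 2022.
- E. Levien, T. GrandPre. Phase transitions in learning driven by extremal data. arXiv:2610.29531, 2026.
- B. Liu, E. Rosenfeld, P. Ravikumar, A. Risteski. Analyzing and improving the optimization landscape of noise-contrastive estimation. arXiv:2110.11271, 2021.
- Y. Pan, Z. Cai, G. Chen, H. Zhong, C. Wang. What matters in data for DPO? arXiv:2508.18312, 2025.
- W. Parry, M. Pollicott. *Zeta Functions and the Periodic Orbit Structure of Hyperbolic Dynamics*. Astérisque 187–188, 1990.
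- R. Rafailov et al. Direct preference optimization: Your language model is secretly a reward model. NeurIPS, 2023.
- B. Rhodes, K. Xu, M. U. Gutmann. Telescoping density-ratio estimation. arXiv:2006.12204, 2020.
- D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. *JMLR* 19, 2018.
- Y. Won, H. Lee, H. Hwang, M. Seo. Differential Information Distribution: A Bayesian perspective on Direct Preference Optimization. arXiv:2505.23761, 2025.
- X. Xu, M. S. Seyfioglu, K. Bouyarmane. Margin dynamics for large language model alignment. arXiv:2611.21766, 2026.

## A Limitations

Theorem 3.2 concerns full-batch training with a fixed number of parameters. We verify regularity for fixed context windows, but not for transformers whose window grows with $L$. Theorem 5.4 has no such restriction on the model.

For nonlinear students we determine the path and its nondegenerate rest points. Global convergence is proved only for the energy-based student. The phase diagram leaves open the critical cases $\alpha=D$ and $\gamma=D$.

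The alternative teachers in Theorem 4.2 depend on the prompt and are not window policies. A learner that knows both teachers to be fixed window policies can avoid the bound by fitting them separately.

## B Related work

**Theory of DPO.** Equation (1) is due to Won et al. (2025) and Pan et al. (2025). Chen et al. (2026) study how sampling affects population optima and their iteration. Kim et al. (2026) relate finite-sample error to coverage. Xu et al. (2026) solve a margin equation for a single pair and connect it to multi-pair training through a fitted parameter. Cai et al. (2026) observe that individual log-linear updates follow feature differences. Geng et al. (2025) prove gains from two weak teachers in logistic regression. To our knowledge, Theorem 3.2 is the first exact limit for the multi-pair trajectory of a nonlinear student across all exponential sample sizes.

**Density-ratio estimation.** The difficulty of learning the ratio of distant distributions is known as the *density chasm* (Rhodes et al., 2020). Liu et al. (2021) prove exponential flatness of the loss and analyze normalized gradient descent. Lee et al. (2022) construct product distributions with exponentially large asymptotic variance. For the pairwise loss, we give the exact exponent and determine what is learned below it.

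**Large deviations and implicit bias.** Lemma C.1 uses the counting argument of the random energy model (Derrida, 1981). Levien and GrandPre (2026) study related transitions in learning from bags of examples. Theorem 5.2(a) agrees with two classical principles: logistic regression selects the maximum margin (Soudry et al., 2018), and random polytopes approximate level sets of a rate function (Dyer et al., 1992). The comparison argument for Theorem 5.4 is adapted from Ji and Telgarsky (2020).

## C Derivations and proofs

### C.1 Facts about window models

The sum $\sum_ye^{\langle f,N(y)\rangle}$ is a row sum of the $L$-th power of a primitive matrix indexed by contexts. We use the following standard consequences of Perron–Frobenius theory (see Parry and Pollicott, 1990, Chapters 2–4).

1. The sum equals $e^{L\lambda(f)+O(1)}$. This remains true if the final context of $y$ is prescribed.
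2. The function $\lambda$ is analytic and convex. At every point, the kernel of its Hessian is $\mathcal N$. Adding an element of $\mathcal N$ to $f$ adds its constant part to $\lambda(f)$.
3. For a positive kernel $p$, we have $\lambda(\log p)=0$, and $\nabla\lambda(\log p)$ is its stationary $(k+1)$-gram law.

Consequently, $F$ is invariant under $\mathcal N$, its gradient is bounded and lies in $H$, and its Hessian is negative definite on $H$. The two arguments of $\lambda$ coincide at $u=h/2$, so $\nabla F(h/2)=0$. The stationary law determines the kernel, so $\delta\ne0$. Hence $\bar h\ne0$ and $D>F(0)=0$. Strict concavity also gives

$$
v_j\in H,\quad F(v_j)\to D\quad\Longrightarrow\quad v_j\to\bar h/2. \tag{4}
$$

Put $Z=(N(y_w)-N(y_\ell))/L$. Then $|Z|\le\sqrt2$ and $m_\theta=\langle u(\theta),Z\rangle$. Independence gives $\Psi(\theta,s)=F(s\,u(\theta))$, so the model is regular.

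Finally, let $f=\log p_{\rm ref}+u/\beta$ and $f'=\log p_{\rm ref}+h/\beta$. If $u_L\to u$, then

$$
\frac1L\log\sum_y\sqrt{\pi_{u_L}(y)\pi^*(y)}\to\lambda\Big(\frac{f+f'}2\Big)-\frac{\lambda(f)+\lambda(f')}2.
$$

This is negative when $u-h\notin\mathcal N$. Therefore

$$
u_L\to u,\quad u-h\notin\mathcal N\quad\Longrightarrow\quad\mathrm{TV}(\pi_{u_L},\pi^*)\to1. \tag{5}
$$

### C.2 Proof for the trajectory of DPO

Convergence of the loss exponent does not by itself give convergence of the gradient. To obtain the latter, we introduce a common shift $b$ of all margins:

$$
R(\theta,b)=\frac1n\sum_i\varphi\big(L(m_{\theta,i}+b)\big).
$$

Since $\Psi(\theta,\cdot)$ is finite and differentiable, the Gärtner–Ellis theorem applies (Dembo and Zeitouni, 1998, Theorem 2.3.6). It states that $m_\theta$ satisfies a large deviation principle at speed $L$, with the good convex rate function

$$
I_\theta(\xi)=\sup_s\,[\Psi(\theta,s)-s\xi].
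$$

That is, closed sets have probability at most $e^{-L(\inf I_\theta-o(1))}$, and open sets have probability at least $e^{-L(\inf I_\theta+o(1))}$. The unique zero of $I_\theta$ is $x(\theta,0)$. Concavity of $\Psi(\theta,\cdot)$ gives $I_\theta(x(\theta,s))=C(\theta,s)$. Define

$$
\Phi(\theta,b)=\min\{I_\theta(\xi)+(\xi+b)_+:\ I_\theta(\xi)\le\alpha\}. \tag{6}
$$

We place the datasets for different $L$ on one probability space.

**Lemma C.1 (Loss Exponent).** Almost surely, $-\frac1L\log R(\theta,b)\to\Phi(\theta,b)$ and $-\frac1L\log W(\theta)\to\Phi(\theta,0)$, locally uniformly.

*Proof.* Uniformly for bounded $\xi$, both $\varphi(L\xi)$ and $\sigma(-L\xi)$ equal $e^{-L\xi_++o(L)}$. It therefore suffices to treat $R$. Fix $(\theta,b)$ and cover the bounded range of $m_\theta$ by finitely many closed intervals of length $\varepsilon$.

An interval with $\inf I_\theta>\alpha$ eventually contains no sample, by a union bound and Borel–Cantelli. Any other interval eventually contains at most a fraction $e^{-L(\inf I_\theta-\varepsilon)}$ of the samples, by Markov's inequality and Borel–Cantelli. In the latter case, the infimum is attained at a feasible point of (6). Summing over intervals gives

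$$
\liminf-\tfrac1L\log R(\theta,b)\ge\Phi(\theta,b)-2\varepsilon.
$$

If $\alpha=0$, the union bound places all margins within $o(1)$ of $x(\theta,0)$, which proves convergence.

If $\alpha>0$, take $\xi$ with $I_\theta(\xi)<\alpha$. Its $\varepsilon$-neighborhood has probability $p\ge e^{-L(I_\theta(\xi)+o(1))}$, so $np$ grows exponentially. By the binomial Chernoff bound, it eventually contains at least $np/2$ samples. Hence

$$
\limsup-\tfrac1L\log R(\theta,b)\le I_\theta(\xi)+(\xi+b)_++\varepsilon.
$$

By convexity, moving a minimizer of (6) slightly toward $x(\theta,0)$ makes its rate strictly less than $\alpha$ without increasing that rate. This proves pointwise convergence.

Finally, $\log\varphi$ is 1-Lipschitz. The functions $\frac1L\log R$ are therefore uniformly Lipschitz on compact sets, and so is their deterministic limit. Convergence on a countable dense set gives local uniform convergence. ∎

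**Lemma C.2 (Supporting Inequality).** Let $\theta\in U\cup\{\theta_0\}$. Then $\Phi(\theta,0)=\Phi_\alpha(\theta)$. Moreover, there is $\kappa>0$ such that, uniformly in $b$ as $\eta\to0$,

$$
\Phi(\theta+\eta,b)\ge\Phi(\theta,0)+\kappa\big(\langle V_\alpha(\theta),\eta\rangle+b\big)-o(|\eta|). \tag{7}
$$

*Proof.* If $\alpha=0$, then $\Phi(\theta',b)=(x(\theta',0)+b)_+$, and $\kappa=1$ works.

Suppose $\alpha>0$, so that $s=s_\alpha(\theta)>0$. If $s=1$ or $x(\theta,s)=0$, set $\kappa=s$. Otherwise maximality in (2) forces $C(\theta,s)=\alpha$, and we set $\kappa=1$. In both cases $s\le\kappa\le1$. Whenever $I_{\theta'}(\xi)\le\alpha$,

$$
\begin{aligned}
I_{\theta'}(\xi)+(\xi+b)_+
&\ge\frac\kappa s\big(I_{\theta'}(\xi)+s\xi\big)-\Big(\frac\kappa s-1\Big)I_{\theta'}(\xi)+\kappa b\\
&\ge\frac\kappa s\Psi(\theta',s)-\Big(\frac\kappa s-1\Big)\alpha+\kappa b.
\end{aligned}
$$

By the choice of $\kappa$, both inequalities are equalities at $\theta'=\theta$, $b=0$ and the feasible point $\xi=x(\theta,s)$. This identifies $\Phi(\theta,0)$. Expanding $\Psi(\theta+\eta,s)$ gives (7). ∎

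**Lemma C.3 (Limiting Direction).** On the event of Lemma C.1, every sequence $\vartheta_L\to\theta\in U\cup\{\theta_0\}$ satisfies $G(\vartheta_L)\to V_\alpha(\theta)$.

*Proof.* The vectors $G(\vartheta_L)$ are bounded, so consider a subsequence converging to some $G_\infty$. Convexity of $\varphi$ and the Hessian bound give a constant $K$ such that, for $|\eta|\le1$,

$$
R(\vartheta_L+\eta,b)\ge R(\vartheta_L,0)-LW(\vartheta_L)\big(\langle G(\vartheta_L),\eta\rangle+K|\eta|^2+b\big).
$$

Choose $b$ to make the last bracket vanish. Lemma C.1 then yields

$$
\Phi\big(\theta+\eta,\,-\langle G_\infty,\eta\rangle-K|\eta|^2\big)\le\Phi(\theta,0). \tag{8}
$$

Together with (7), this gives $\langle V_\alpha(\theta)-G_\infty,\eta\rangle\le o(|\eta|)$ in every direction. Hence $G_\infty=V_\alpha(\theta)$. ∎

**Proof of Theorem 3.2.**

*Step 1: the field is locally Lipschitz on $U$.* The function $V(\theta,s)=\int_0^1\nabla_\theta x(\theta,ts)\,dt$ is $C^1$. It remains to consider $s_\alpha$ for $\alpha>0$.

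If $\Psi(\theta,\cdot)$ is linear, then $x>0$ and $C=0$, so $s_\alpha=1$ near $\theta$. Otherwise, $\partial_sx<0$ and $\partial_sC=-s\,\partial_sx>0$ for $s>0$. Whichever of the equations $x=0$ and $C=\alpha$ hold at $s_\alpha(\theta)$ have $C^1$ solutions near $\theta$, by the implicit function theorem. Locally, $s_\alpha$ is the minimum of these solutions and $1$, so it is Lipschitz.

*Step 2: the initial point.* Put $g=V(\theta_0,0)$. Since $m_{\theta_0}=0$, the Hessian bound gives $s\,m_{\theta_0+tv}=m_{\theta_0+stv}+O(t^2)$, uniformly in the pair. Thus

$$
\Psi(\theta_0+tv,s)=\Psi(\theta_0+stv,1)+O(t^2).
$$

It follows that $\nabla_\theta\Psi(\theta_0,s)$ is linear in $s$. Hence $V(\theta_0,s)=\nabla_\theta x(\theta_0,s)=g$ for every $s$.

Along any curve $\theta_0+\tau g+o(\tau)$, we therefore have $x=\tau|g|^2+o(\tau)$ and $C=o(1)$, uniformly in $s\in[0,1]$. For small $\tau>0$ the curve lies in $U$, and $s_\alpha$ is constant on it: it equals $1$ if $\alpha>0$ and $0$ if $\alpha=0$. Thus (3) initially coincides with a $C^1$ equation. With Step 1, this proves existence and uniqueness.

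By (7), the lower right derivative of $\Phi_\alpha(\theta(\tau))$ is at least $\kappa|V_\alpha|^2$. So this function is nondecreasing, and strictly increasing where $V_\alpha\ne0$. The continuous function $\Phi(\cdot,0)$ is positive exactly on $U$. A bounded solution therefore cannot approach the boundary of $U$ after leaving $\theta_0$, and it exists for all time.

*Step 3: convergence.* Fix $\tau_1<\tau_{\max}$. Stop each path $\theta_L$ when it leaves the unit neighborhood of $\theta([0,\tau_1])$. The stopped paths are uniformly Lipschitz. Let $\tilde\theta$ be any uniform subsequential limit.

By Lemma C.3 at $\theta_0$, the field $G$ is arbitrarily close to $g$ on a sufficiently small neighborhood of $\theta_0$, for all large $L$. Hence $\tilde\theta(\tau)=\theta_0+\tau g+o(\tau)$, and Step 2 places it in $U$ for small $\tau>0$.

While $\tilde\theta$ remains in $U$ and inside the stopping neighborhood, Lemma C.3 and dominated convergence show that it solves (3). By uniqueness it equals $\theta$, so it remains in both sets through time $\tau_1$. This proves uniform convergence.

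*Step 4: loss and time.* The loss formula follows from Lemma C.1. The same lemma applied to

$$
t_L(\tau)=\int_0^\tau\frac{d\tau'}{L\,W(\theta_L(\tau'))}
$$

gives $\frac1L\log t_L(\tau)\to\max_{\tau'\le\tau}\Phi_\alpha(\theta(\tau'))=\Phi_\alpha(\theta(\tau))$. ∎

**Proof of Corollary 3.3.** The formula follows from $s_0=0$. Applying the union bound in Lemma C.1 to each coordinate of $Z$ gives $\max_i|Z_i-\delta|\to0$. For any of the stated losses, the negative gradient is a positive multiple of $J(\theta)^\top$ applied to a convex combination of the $Z_i$. After normalization, it converges locally uniformly to $J(\theta)^\top\delta$. Grönwall's inequality finishes the proof. ∎

**Proof of the remarks.** For Remark 1, apply Step 3 to the piecewise linear interpolation of the iterates.

For Remark 2, the exponent of the total loss is the minimum of the exponents of the types, and (8) holds for this minimum. Suppose $G_\infty$ lies outside the stated convex hull. Then some $\eta$ satisfies $\langle V_\alpha-G_\infty,\eta\rangle>0$ for every minimizing type. Applying (7) to a small multiple of $\eta$ contradicts (8). ∎

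### C.3 Proof for recovery of the power law

Write $\Delta=N(y_w)-N(y_\ell)$ and $M=\langle h,\Delta\rangle$. Then $\mathbb Ee^{-M/2}=e^{-LD+O(1)}$. Constant tables affect neither the loss nor the policy, so we consider $u=h+v$ with $v\perp\mathbf1$.

*Step 1: the gradient at $h$.* The weight $\pi_w(y_w)\pi_\ell(y_\ell)\sigma(-M)$ is symmetric in the two responses, while $\Delta$ is antisymmetric. Hence $\mathbb E\nabla R(h)=0$. Since $\sigma(-M)^2\le e^{-M/2}$,

$$
\mathbb E|\nabla R(h)|^2\le\frac{2L^2}{n}e^{-LD+O(1)}.
$$

With probability tending to one, $|\nabla R(h)|\le e^{-L(\alpha+D)/2+o(L)}$.

*Step 2: pairs with bounded difference.* Split each response into a prefix of length $L-k-1$ and an ending of length $k+1$. Fix a context $c_0$. For a count vector $\nu$, let $A_\nu$ be the sum of $\sqrt{\pi_w\pi_\ell}$ over prefixes that have counts $\nu$ and end in $c_0$.

Each teacher's prefix probability depends only on $\nu$. So $A_\nu^2$ is the probability that both prefixes belong to this class. There are polynomially many classes, and Cauchy–Schwarz gives

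$$
\sum_\nu A_\nu^2\ge L^{-O(1)}\Big(\sum_\nu A_\nu\Big)^2=e^{-LD-o(L)}.
$$

Let $S$ be the finite set of differences between count vectors of two endings started from $c_0$. Every ending has probability bounded below. Thus $\Pr(\Delta=\xi)\ge e^{-LD-o(L)}$ for each $\xi\in S$. Since $\alpha>D$, the Chernoff bound gives the same lower bound for each empirical frequency, with probability tending to one.

The set $S$ spans $\mathbf1^\perp$. Indeed, let $v(a_0,\dots,a_k)$ be nonconstant, and let $j$ be the last coordinate on which it depends. Sum $v$ over the $k+1$ grams of an ending $a_0,\dots,a_k$. The final summand depends on $a_j$, and no earlier summand does. The sum is therefore nonconstant, so $v$ is not orthogonal to $S$.

*Step 3: curvature.* Every term of $R$ is convex. Keep only the second-order remainders of the pairs with $\Delta\in S$, whose margins are bounded. For $|v|\le1$, this gives

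$$
R(h+v)-R(h)\ge e^{-LD-o(L)}|v|^2-e^{-L(\alpha+D)/2+o(L)}|v|.
$$

Choose $\varepsilon>0$ with $4\varepsilon<\min(\alpha,\gamma)-D$. On the sphere $|v|=e^{-2\varepsilon L}$, the right side eventually exceeds $e^{-\gamma L}$. By convexity, $R(h+v)-R(h)>e^{-\gamma L}$ outside that sphere as well. Inside it, $|\log(\pi_{h+v}/\pi_h)|\le2L|v|/\beta\le e^{-\varepsilon L}$ for large $L$.

For the energy-based student, convexity gives $\frac{d}{dt}\frac12|u_t-h|^2\le R(h)-R(u_t)$. Since the loss decreases, $R(u_t)-R(h)\le|h|^2/(2t)$. Apply the first claim with an exponent strictly between $D$ and $\gamma$. ∎

### C.4 Proof for non-identifiability

Draw $(y,y')\sim\pi_w\otimes\pi_\ell$ and put $M=r(y)-r(y')$. If $y\ne y'$, define teachers on these two responses by

$$
\tilde\pi_w(y)=\tilde\pi_\ell(y')=\sigma(M/2),\qquad
\tilde\pi_w(y')=\tilde\pi_\ell(y)=\sigma(-M/2).
$$

If $y=y'$, let both teachers be the point mass at $y$. In either case $\tilde\pi_w\propto e^r\tilde\pi_\ell$.

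Independent responses from these teachers differ from $(y,y')$ with probability at most $2\sigma(-M/2)<2e^{-M/2}$. To obtain full support, mix $\tilde\pi_\ell$ with a small amount of the uniform distribution and redefine $\tilde\pi_w\propto e^r\tilde\pi_\ell$. By continuity, the failure probability remains below $2e^{-M/2}$.

A union bound over the prompts proves the total variation bound. In the window model, that bound equals $2n\,e^{-LF(u/2)+O(1)}$. ∎

### C.5 Proofs for the phase diagram

**Proof of Proposition 5.1.** Write $s=s_\alpha(\theta)$ and $u=u(\theta)$. By assumption, $J^\top$ is injective on $H$. So $V_\alpha=0$ exactly when $su\in h/2+\mathcal N$. In that case $D=C(\theta,s)\le\alpha$, and we take $\zeta=1/(2s)$. Conversely, if $u\in\zeta h+\mathcal N$ with $\zeta\ge\frac12$ and $\alpha\ge D$, then (2) gives $s=1/(2\zeta)$. ∎

**Proof of Theorem 5.2.** The path solves $u'=z$, where $z=\nabla F(su)$ and $s=s_\alpha(u)$. This field is bounded and lies in $H$, so the path exists for all time and stays in $H$. Note that

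$$
x=\langle u,z\rangle,\qquad C=F(su)-\langle su,z\rangle=\sup_v\,[F(v)-\langle v,z\rangle].
$$

*Part (a).* We have $z\in K_\alpha$ at every time. By convexity $u(\tau)/\tau\in K_\alpha$, and hence $|u(\tau)|\ge\tau|z_\alpha|$.

The point $\xi=\langle u,z_\alpha\rangle$ is feasible in (6), because $z_\alpha\in K_\alpha$. Therefore

$$
\langle u,z\rangle\le\Phi_\alpha(u)\le\alpha+|u||z_\alpha|.
$$

It follows that $\frac{d}{d\tau}|u|\le|z_\alpha|+\alpha/|u|$, so $|u|/\tau\to|z_\alpha|$. Since $z_\alpha$ is the unique point of least norm in $K_\alpha$, we obtain $u/\tau\to z_\alpha$.

Every $z\in K_\alpha$ satisfies $\langle z_\alpha,z\rangle\ge|z_\alpha|^2$. Hence $\Phi_\alpha(u)\ge\langle u,z\rangle\to\infty$. The increase is strict because $0\notin K_\alpha$. When $\alpha=0$, we have $s=0$ and $u=\tau\delta$.

To locate $z_\alpha$, let $v_\rho\in H$ maximize $F(v)-\rho|v|^2/2$, for $\rho>0$. Then $\nabla F(v_\rho)=\rho v_\rho\ne0$. Put

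$$
\alpha(\rho)=F(v_\rho)-\langle v_\rho,\nabla F(v_\rho)\rangle.
$$

The point $\rho v_\rho$ lies in $K_{\alpha(\rho)}$. Testing the definition of this set with $v=v_\rho$ gives $\langle v_\rho,z-\rho v_\rho\rangle\ge0$ for each of its points $z$. Thus $z_{\alpha(\rho)}=\rho v_\rho$.

The curve $v_\rho$ is continuous. It tends to $0$ as $\rho\to\infty$ and to $\bar h/2$ as $\rho\to0$. So $\alpha(\rho)$ takes every value in $(0,D)$. If $\alpha(\rho)\to D$, then $F(v_\rho)\to D$, and (4) gives $v_\rho\to\bar h/2$. This proves the limiting direction.

If $v_\rho=t\bar h$, then $\langle v_\rho,\nabla F(v_\rho)\rangle>0$ forces $0<t<\frac12$. Also, the component of $\nabla F(t\bar h)$ orthogonal to $\bar h$ must vanish. This component is analytic on $\mathbb R$, and it is nonzero at $t=0$ when $\delta$ is not parallel to $\bar h$. It then has finitely many zeros in $[0,\frac12]$, and each determines a single value of $\alpha$.

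*Part (b).* The constraint $C\le\alpha$ is never active, since $C=F(su)-sx\le D<\alpha$. The path therefore does not depend on $\alpha$. At every time, either $s=1$ or $\langle u,z\rangle=0$. In both cases $\Phi_\alpha(u)=F(su)$, and concavity gives

$$
\frac{d}{d\tau}\frac12\Big|u-\frac{\bar h}2\Big|^2
=\Big\langle z,\,su-\frac{\bar h}2\Big\rangle
\le-\big(D-\Phi_\alpha(u)\big). \tag{9}
$$

So $D-\Phi_\alpha(u(\tau))$ is nonnegative, integrable and nonincreasing. It tends to zero, and (4) gives $su\to\bar h/2$.

By (9), $u$ is bounded. Since $s\le1$, every limit point has the form $\zeta\bar h$ with $\zeta\ge\frac12$. The distance $|u-\bar h/2|$ decreases to a limit strictly below its initial value $|\bar h|/2$. This determines $\zeta$ uniquely and gives $\zeta<1$.

While $\Phi_\alpha<D$, we have $z\ne0$. Thus each $\gamma\in(0,D)$ corresponds to a unique point $u^\gamma$ of the path with $\Phi_\alpha(u^\gamma)=\gamma$. The time formula in Theorem 3.2 shows that the parameter at time $e^{\gamma L}$ converges to $u^\gamma$. These points tend to $\zeta\bar h$ as $\gamma\uparrow D$.

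By (9), $u^\gamma\ne\bar h$, so (5) gives $\mathrm{TV}(\hat\pi,\pi^*)\to1$. The case $\gamma>D$ is Theorem 4.1. ∎

**Proof of Corollary 5.3.** Identify the table $a\mapsto ua$ with the scalar $u$. Then $h=2c$ and

$$
F(u)=2\log\cosh c-2\log\cosh(c-u),\qquad D=2\log\cosh c.
$$

If $c<c_\gamma$, then $D<\gamma\le\alpha$, and Theorem 4.1 applies.

Suppose $c>c_\gamma$. While $0<u<c$ and $F(u)\le\gamma$, the choice $s=1$ gives $x=uF'(u)>0$ and $C<F(u)\le\alpha$. Hence $s_\alpha=1$ and $\Phi_\alpha=F$. The path reaches the solution of $F(u)=\gamma$ in $(0,c)$, and Theorem 3.2 gives the stated formula. Implicit differentiation yields

$$
\frac{du}{dc}=1-\frac{\tanh c}{\tanh(c-u)}<0.
$$

The two endpoint limits follow from the formula. ∎

### C.6 Proof for the vanishing update

Put

$$
b=\frac{\log(1/\varepsilon)}{\beta\rho L}\le\frac\rho{2B},\qquad\bar\theta=\theta_0+bv.
$$

Let $M_i=Lm_{\theta,i}$ be the total margin of pair $i$. Its Hessian has norm at most $2\beta BL$ on the ball $|\theta-\bar\theta|\le b$. For $\theta$ in this ball, two Taylor expansions give

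$$
\begin{aligned}
M_i(\theta)+\langle\nabla M_i(\theta),\bar\theta-\theta\rangle
&\ge M_i(\bar\theta)-\beta BLb^2\\
&\ge2\beta Lb(\rho-Bb)\ge\log(1/\varepsilon).
\end{aligned}
$$

Since $\varphi$ is convex and decreasing,

$$
\frac{d}{dt}\frac12|\theta-\bar\theta|^2=\langle\nabla R(\theta),\bar\theta-\theta\rangle\le\log(1+\varepsilon)-R(\theta).
$$

While $R\ge\varepsilon$, the right side is at most the negative constant $\log(1+\varepsilon)-\varepsilon$. The flow therefore reaches loss $\varepsilon$ in finite time without leaving the ball. Until then, $|\theta-\theta_0|\le2b$.

For any prompt, the function $\theta\mapsto\mathbb D_{\rm KL}[\pi_{\rm ref}\Vert\pi_\theta]$ and its gradient vanish at $\theta_0$. Its Hessian has norm at most $BL$. The divergence is thus at most $2BLb^2$, which is the claimed bound. ∎
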